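# The Computational Cost of Optimal Subdata Selection in Second-Order Models: A Nearly Linear Algorithm and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-based optimal subdata selection (IBOSS) picks $k$ of $n$ rows for a second-order model in $p$ variables with $O(np)$ operations, but it does not guarantee that these rows are nearly the best. Existing methods with such a guarantee work with the model matrix, which has $d=(p+1)(p+2)/2$ columns, and need at least order $np^2$ operations. We show that this gap can be almost entirely closed. For every $\delta>0$, every data set with nonsingular information matrix, and every $k\ge 25d/\varepsilon$, a randomized algorithm attains expected D-efficiency at least $1-\varepsilon$ relative to the best subdata of size $k$. Its expected cost in exact real arithmetic is $O(\varepsilon^{-3}np^{1+\delta})+k\cdot\mathrm{poly}(p,1/\varepsilon,\log n)$. The full-data estimator can also be computed to high accuracy at leading cost $np^{1+\delta}$. Both bounds use fast rectangular matrix multiplication and are asymptotic in nature.

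We also prove two worst-case lower bounds for constant efficiency when $k/n$ is small. Rules that screen each row separately, as IBOSS does, need order $np^2$ operations. For models of order three or more, every algorithm based on arithmetic and comparisons needs order $np^{\omega/2}$ operations, where $\omega$ is the exponent of matrix multiplication. Unless $\omega=2$, the second-order model is therefore the highest-order full polynomial model that permits nearly optimal selection in nearly linear time.

**Keywords:** Computation complexity, D-optimality, IBOSS, Lower bound, Statistical efficiency

## 1 Introduction

When a data set is very tall, or its responses are expensive, a model is often fitted to a small set of selected rows. The selection should be fast, and the selected rows should carry nearly as much information as any other set of the same size. Wang, Yang, and Stufken (2019) introduced IBOSS for first-order models with these aims. It examines one variable at a time and costs $O(np)$ operations, the order of the size of the data.

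He, Li, Song, and Yang (2022) organized IBOSS into a framework for general models and worked it out for the second-order model. Selection and fitting cost $O(np+kp^4+p^6)$ with their method, against $O(np^4+p^6)$ for the usual full-data analysis. Their central concern is the trade-off between computation and statistical efficiency. Their theory describes the diagonal of the information matrix for normal and lognormal variables, and does not compare the selected subdata with the best subdata.

Methods that permit this comparison are slower. Polynomial-time algorithms with D-efficiency $1-\varepsilon$ are given by Madan et al. (2019), Allen-Zhu et al. (2021), and Lau and Zhou (2020), the last for sampling without replacement whenever $k\ge d+1+d/\varepsilon$. Yang et al. (2026) obtain nearly optimal subdata from bounded approximate designs, with a worst-case cost quadratic in $n$. For the relaxation with no upper bounds on the weights, which is dual to the John ellipsoid problem, Woodruff and Yasuda (2025) improve on Cohen et al. (2019) and reach $O(\varepsilon^{-1}nd\log(n/d))$.

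To our knowledge, every method with a guarantee for arbitrary data uses at least order $nd$ operations. For a first-order model this is the cost of reading the data. For a second-order model it is larger by a factor of order $p$. This paper asks whether that factor is the price of statistical efficiency, and makes three contributions.

The first is to show that it is not. Theorem 1 gives expected efficiency $1-\varepsilon$ at leading cost $\varepsilon^{-3}np^{1+\delta}$, for any $\delta>0$ and with no distributional assumption. For large $p$ and tall data, this is fewer operations than are needed to write down the model matrix.

The second concerns estimation and variable selection when all responses are available. Theorem 2 approximates the full-data estimator, and the extra sums of squares of all submodels, at leading cost $np^{1+\delta}$.

The third is a pair of lower bounds. Theorem 3 shows that no rule that screens rows separately can match Theorem 1. Theorem 4 shows that no algorithm in our model can match it for third-order models, unless $\omega=2$. Table 1 collects the results on selection.

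**Table 1:** Operations per row needed for worst-case expected D-efficiency $1-\varepsilon$. The order $q$, $\varepsilon\in(0,1)$ and $\delta>0$ are fixed, $k\ge25d/\varepsilon$, and $n$ is sufficiently large given $k$ and $p$.

| Order | Row-wise rules | All algorithms: lower bound | All algorithms: upper bound |
|---|---|---|---|
| $q=2$ | $\Theta(p^2)$ | $\Omega(p)$ | $O(p^{1+\delta})$ |
| $q\ge3$ | $\Theta(p^q)$ | $\Omega(p^{\omega/2})$ | $O(p^{\lceil q/2\rceil+\delta})$ |

Several ingredients are borrowed. Enlarging a random pool by the rows that violate its solution is the method of Clarkson (1995). Barbosa et al. (2016) used a pool argument with $O(1/\varepsilon)$ rounds for submodular maximization. Random projection of leverage scores appears in Drineas et al. (2012), and staged elimination in Even-Dar, Mannor, and Mansour (2006). The matrix multiplication bound is due to Lotti and Romani (1983). Woodruff and Yasuda (2025) use a different rectangular bound to save logarithmic factors. Sources for Theorems 2–4 are given with those results.

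Section 2 develops the algorithm, Section 3 treats the full-data analysis, and Section 4 presents the lower bounds. Section 5 discusses extensions and limitations. The proofs are in the appendix.

## 2 Nearly optimal subdata in second-order models

### 2.1 Model setup and information matrix

Let $x_1,\ldots,x_n\in\mathbb R^p$. The polynomial model of order $q$ is

$$y_i=\beta^Tf(x_i)+e_i, \tag{2.1}$$

where $f(x)$ lists the $d=\binom{p+q}{q}$ monomials of degree at most $q$, and the errors are uncorrelated with mean zero and variance $\sigma^2$. The second-order model has $q=2$.

Write $f_i=f(x_i)$. The information matrix of a set $S$ of rows is $M(S)=\sum_{i\in S}f_if_i^T$, and $M_{full}$ denotes that of all rows. Let $\Phi(M)=(\det M)^{1/d}$. When $M_{full}$ is nonsingular and $d\le k\le n$, the D-efficiency of a subdata $S$ of size $k$ is

$$\mathrm{Eff}(S)=\frac{\Phi(M(S))}{\max_{|S'|=k}\Phi(M(S'))}. \tag{2.2}$$

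An *algorithm* applies $+,-,\times,\div$ to data entries, real constants and earlier results, and tests signs. Each such step has unit cost, and division by zero never occurs. The algorithm may use random numbers independent of the data.

In the upper bounds, drawing a uniform or normal number and handling an index also cost one unit. In the lower bounds these are free. There the next step, including any constant it uses, may be any measurable function of the random numbers and the signs seen so far.

### 2.2 Step 1: Characterization

The algorithm rests on three facts.

First, leverages certify efficiency. For nonsingular $M(S)$, call $\ell_j=f_j^TM(S)^{-1}f_j$ the leverage of row $j$ with respect to $S$. For a pool $P$ of at least $k$ rows, let $\Lambda(S,P)$ be the sum of the $k$ largest leverages in $P$. The arithmetic–geometric mean inequality gives $\Phi(B)/\Phi(A)\le\mathrm{tr}(A^{-1}B)/d$ for $A\succ0$ and $B\succeq0$. Hence, for weights $w_j\in[0,1]$ on $P$ with sum $k$,

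$$\Phi\Big(\sum_{j\in P}w_jf_jf_j^T\Big)\le\frac{\Lambda(S,P)}{d}\,\Phi(M(S)). \tag{2.3}$$

Second, leverages can be estimated from predictions. Fit the model on $S$ to independent standard normal responses $\zeta_i$. The fitted coefficients are

$$b=M(S)^{-1}\sum_{i\in S}\zeta_if_i,\qquad\text{and}\qquad b^Tf_j\sim N(0,\ell_j)\ \text{ for every } j. \tag{2.4}$$

Third, predictions are cheaper in bulk. A second-order prediction is a quadratic form in $(1,x^T)^T$. Predicting many rows therefore amounts to multiplying a very tall matrix by a small square one. We use the following known result.

**Rectangular multiplication** (Lotti & Romani, 1983). *For every $\delta>0$ there is an integer $\kappa$ such that a $D^\kappa\times D$ matrix can be multiplied by a $D\times D$ matrix in $O(D^{\kappa+1+\delta})$ operations. By the usual symmetry of the exponents, the same bound holds for a $D\times D^\kappa$ matrix times a $D^\kappa\times D$ matrix.*

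Thus a second-order prediction costs $O(p^{1+\delta})$ operations per row in a large batch, although the model has order $p^2$ terms. It remains to select the subdata with a bounded average number of predictions per row.

### 2.3 Step 2: Algorithm

**Algorithm 1** *Let $0<\varepsilon<1$ and $25d/\varepsilon\le k\le n$. Put*

$$\eta=\varepsilon/25,\qquad r=\lceil8/\eta^2\rceil,\qquad T=\lceil1/\eta\rceil+2,\qquad K=2k+8(d^2+3)\log(n+1).$$

1. *(Pilot.) Place each row in the pilot independently with probability $\min\{1,\sqrt{K/n}\}$. Start the pool with the pilot and rows $1,\ldots,k$. Take a basis of the space orthogonal to all $f_j$ in the pool, and let $b$ be a combination of this basis with independent standard normal coefficients. Add every row with $b^Tf_j\ne0$, and call the resulting pool $P_1$. If $M(P_1)$ is singular, return any $k$ rows.*

2. *For $t=1,\ldots,T$:*

   *(a) (Exchange.) Using Lemma 3, find $S_t\subseteq P_t$ of size $k$ with $\Lambda(S_t,P_t)\le(1+3\eta)d$. Let $\tau_t$ be the $k$th largest leverage in $P_t$ with respect to $S_t$.*

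   *(b) (Screen, if $t<T$.) Make all rows outside $P_t$ active. At stage $a=1,\ldots,\lceil\log n\rceil$, draw $ar$ new vectors (2.4) with $S=S_t$ and compute their predictions on the active rows. Deactivate each row whose $ar$ predictions have mean square at most $(1+\eta)\tau_t$. Form $P_{t+1}$ by adding to $P_t$ the rows that survive all stages.*

3. *Return the $S_t$ with the largest $\det M(S_t)$.*

The responses are not used. Apart from predictions, all matrix computations involve only the pool.

### 2.4 Step 3: Efficiency and cost of the algorithm

**Theorem 1** *Consider the second-order model, and let $\delta>0$, $0<\varepsilon<1$ and $25d/\varepsilon\le k\le n$. For every data set with $M_{full}$ nonsingular, the output $\hat S$ of Algorithm 1 satisfies*

$$\mathrm E\,\mathrm{Eff}(\hat S)\ge1-\varepsilon .$$

*The expected number of operations on every data set is at most*

$$C\varepsilon^{-3}\,n\,p^{1+\delta}+Ck\,(p\,\varepsilon^{-1}\log n)^{C}, \tag{2.5}$$

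*where $C$ depends only on $\delta$.*

*For any fixed order $q$, the same statements hold with $p^{\lceil q/2\rceil+\delta}$ in place of $p^{1+\delta}$ and with $C$ depending also on $q$. If predictions are computed one row at a time, they hold with $d$ in place of $p^{1+\delta}$.*

The expectations refer only to the random numbers of the algorithm. As with the cost of He et al. (2022), one term in (2.5) is proportional to $n$ and the other to $k$, here up to logarithms. The first term dominates once $n/k$ exceeds a polynomial in $p$, $1/\varepsilon$ and $\log n$.

By Markov's inequality, the best of $\lceil\log_2(1/\alpha)\rceil$ independent runs has efficiency at least $1-2\varepsilon$ with probability at least $1-\alpha$. The choice $\varepsilon=p^{-\delta}$ makes the efficiency tend to one as $p$ grows, at leading cost $np^{1+4\delta}$.

## 3 Full-data estimation and variable selection

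Suppose all responses are observed. Let $\hat\beta$ and $\mathrm{RSS}$ be the full-data least-squares estimator and residual sum of squares. Let $\mathrm{RSS}_I$ be the residual sum of squares of the submodel with terms $I\subseteq\{1,\ldots,d\}$. Write $\|v\|_A^2=v^TAv$.

**Theorem 2** *Consider the second-order model with $M=M_{full}$ nonsingular. Let $\delta>0$ and $\gamma=n^{-1/12}/4$. There is a randomized algorithm with expected cost at most $Cnp^{1+\delta}+C(p\log n)^C$, where $C$ depends only on $\delta$, that returns $\tilde\beta$ and $\tilde M$ such that, with probability at least $1-3/n$,*

$$(1-\gamma)M\preceq\tilde M\preceq(1+\gamma)M,\qquad\|\tilde\beta-\hat\beta\|_M^2\le n^{-3}\,\mathrm{RSS}. \tag{3.1}$$

*On this event, $\tilde D_I=\min\{\|\beta-\tilde\beta\|^2_{\tilde M}:\beta_l=0\text{ for }l\notin I\}$ satisfies, for every $I$,*

$$\Big|\sqrt{\tilde D_I}-\sqrt{\mathrm{RSS}_I-\mathrm{RSS}}\Big|\le\gamma\sqrt{\mathrm{RSS}_I-\mathrm{RSS}}+2\sqrt{\mathrm{RSS}/n^3}. \tag{3.2}$$

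For $n>d$, (3.1) places every coefficient within $1/n$ estimated standard errors of its full-data value. By (3.2), any submodel can then be compared with the full model without returning to the data.

The proof combines rectangular multiplication with established sampling methods (Cohen et al., 2015). Shi and Woodruff (2019) already showed that fast matrix–vector products yield fast least squares. We include the theorem because it changes the benchmark of $np^4$ operations against which second-order subdata methods have been measured.

## 4 Lower bounds

Fix $n$, $p\ge2$, $q$ and $d\le k\le n$. An algorithm has *cost $\rho$ per row* if its expected cost is at most $\rho n$ on every data set. Its *worst-case efficiency* is the infimum of $\mathrm E\,\mathrm{Eff}(\hat S)$ over data sets with $M_{full}$ nonsingular.

### 4.1 Rules that screen each row separately

A *row-wise rule* keeps a list of numbers for each row, initially the $p$ entries of that row. At each step it chooses a row and does one of three things:

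1. It appends the result of one arithmetic operation on two entries of that list, or on one entry and a constant, at cost 1.
2. It learns the sign of one entry of that list, at cost 1.
3. It reads the row, at cost $d$, the cost of forming $f_i$.

All choices, including the constants and the final subdata, may depend measurably on random numbers, on the signs learned and on the rows read. Computation with this information is free. What is excluded is arithmetic that combines different unread rows.

The algorithms of Wang et al. (2019) and He et al. (2022) are row-wise, because order statistics can be found by reading a few pivot rows and comparing the other rows with them. Their cost per row is $O(p)$ for large $n$. Algorithm 1 is also row-wise if its predictions are computed one row at a time.

**Theorem 3** *Let $d_0=\binom{p-1+q}{q}$. A row-wise rule with cost $\rho$ per row has worst-case efficiency at most*

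$$\frac{\rho}{d_0}+\frac kn .$$

For $q=2$ we have $d_0=p(p+1)/2$. A row-wise rule at the cost of IBOSS therefore has worst-case efficiency $O(1/p+k/n)$, however its scores, weights or pilot sample are chosen. The saving in Theorem 1 requires sharing arithmetic between rows. The proof counts algebraically independent constants, as Bürgisser and Lickteig (1992) did for testing a generic polynomial.

### 4.2 General algorithms and third-order models

Let $\omega$ be the infimum of the numbers $w$ such that $m\times m$ matrices can be multiplied in $O(m^w)$ operations.

**Theorem 4** *Consider any algorithm in the sense of Section 2.1 with cost $\rho$ per row.*

*(i) For every $q\ge1$, its worst-case efficiency is at most $2\rho/(p-1)+k/n$.*

*(ii) For $q\ge3$ and $p\ge14$, its worst-case efficiency is at most*

$$\frac{18\rho}{m^{\omega}}+\frac kn,\qquad m=\big\lfloor\sqrt{(p-2)/3}\big\rfloor .$$

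Part (i) shows that the exponent of $p$ in Theorem 1 cannot be reduced below one. Part (ii) holds for all $n\ge k$, so it cannot be avoided by an overhead that is $o(n)$ for fixed $k$ and $p$. If a third-order model admitted any fixed positive efficiency at leading cost $np^{1+\delta}$, then $\omega\le2+2\delta$. In particular, the analogue of (2.5) for $q=3$ would imply $\omega=2$.

A lower bound in the arithmetic model that would imply $\omega>2$ has recently been claimed; see the introduction of Bringmann and Gorbachev (2026). We have not verified that claim, and none of our theorems depends on it.

Bürgisser, Karpinski, and Lickteig (1991) related problems of linear algebra to $\omega$ in the computation tree model. Bürgisser (2004) used a perturbation to handle a factor of unknown multiplicity. Our proof uses ideas of both kinds. Its additional step extracts from a single run an independent matrix product for every row that the algorithm effectively examines.

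## 5 Discussion

### 5.1 Non-linear models

The proof of Theorem 1 uses the polynomial form of $f$ only to compute predictions. Consider a generalized linear model with a second-order linear predictor, such as the logistic model with interactions in He et al. (2022). At a given parameter value, row $i$ has information $w_if_if_i^T$, where $w_i$ is a function of the linear predictor. One batch of predictions and $n$ evaluations of a scalar function give all the $\sqrt{w_i}$. Applying Algorithm 1 to the vectors $\sqrt{w_i}f_i$ then gives the same guarantee for local D-optimality.

### 5.2 Limitations

The results count exact arithmetic operations, and we do not analyze rounding errors. Fast rectangular multiplication has large constants, so we do not claim a practical speedup at values such as $p=10$. With ordinary matrix multiplication, Algorithm 1 has leading cost $\varepsilon^{-3}np^2$. For fixed $\varepsilon$ this order is optimal among row-wise rules.

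Theorem 1 covers only the D-criterion. We do not know whether A- or E-optimal subdata can be approximated at the same cost.

The lower bounds apply to every efficiency measure in $[0,1]$ that vanishes on singular information matrices. They are worst-case bounds, built from data whose model terms are nearly collinear. They do not exclude cheaper rules for particular distributions.

## References

Allen-Zhu, Z., Li, Y., Singh, A., & Wang, Y. (2021). Near-optimal discrete optimization for experimental design: A regret minimization approach. *Mathematical Programming*, *186*, 439–478.

Barbosa, R., Ene, A., Nguyen, H. L., & Ward, J. (2016). A new framework for distributed submodular maximization. *IEEE Symposium on Foundations of Computer Science*.

Bringmann, K., & Gorbachev, E. (2026). Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations. *arXiv:2612.27091*.

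Bürgisser, P. (2004). The complexity of factors of multivariate polynomials. *Foundations of Computational Mathematics*, *4*, 369–396.

Bürgisser, P., Clausen, M., & Shokrollahi, M. A. (1997). *Algebraic complexity theory*. Springer.

Bürgisser, P., Karpinski, M., & Lickteig, T. (1991). Some computational problems of linear algebra as hard as matrix multiplication. *Computational Complexity*, *1*, 131–155.

Bürgisser, P., & Lickteig, T. (1992). Test complexity of generic polynomials. *Journal of Complexity*, *8*, 203–215.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, *42*, 488–499.

Cohen, M. B., Cousins, B., Lee, Y. T., & Yang, X. (2019). A near-optimal algorithm for approximating the John ellipsoid. *Conference on Learning Theory*, 849–873.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., & Sidford, A. (2015). Uniform sampling for matrix approximation. *Innovations in Theoretical Computer Science*.

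Drineas, P., Magdon-Ismail, M., Mahoney, M. W., & Woodruff, D. P. (2012). Fast approximation of matrix coherence and statistical leverage. *Journal of Machine Learning Research*, *13*, 3475–3506.

Even-Dar, E., Mannor, S., & Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, *7*, 1079–1105.

He, L., Li, W., Song, D., & Yang, M. (2022). A systematic view of information-based optimal subdata selection: Algorithm development, performance evaluation, and application in financial data. Manuscript dated July 26, 2022.

Lau, L. C., & Zhou, H. (2020). A local search framework for experimental design. *arXiv:2010.15805*.

Lotti, G., & Romani, F. (1983). On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, *23*, 171–185.

Madan, V., Singh, M., Tantipongpipat, U., & Xie, W. (2019). Combinatorial algorithms for optimal design. *Conference on Learning Theory*.

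Schönhage, A. (1981). Partial and total matrix multiplication. *SIAM Journal on Computing*, *10*, 434–455.

Shi, X., & Woodruff, D. P. (2019). Sublinear time numerical linear algebra for structured matrices. *arXiv:1912.06060*.

Strassen, V. (1973). Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, *264*, 184–202.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, *12*, 389–434.

Wang, H., Yang, M., & Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association*, *114*, 393–405.

Woodruff, D. P., & Yasuda, T. (2025). John ellipsoids via lazy updates. *arXiv:2501.01801*.

Yang, M., Zheng, W., Stufken, J., Chang, M.-C., Tian, T., & Wang, X. (2026). Nearly optimal subdata selection. *arXiv:2604.23930*.

## Appendix

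### A.1 The upper bounds

We use the Chernoff bounds for a chi-square variable:

$$\Pr(\chi^2_\nu\ge\nu y)\le(ye^{1-y})^{\nu/2}\quad(y\ge1),\qquad\Pr(\chi^2_\nu\le\nu y)\le(ye^{1-y})^{\nu/2}\quad(0\le y\le1). \tag{A.1}$$

**Lemma 1** *Fix $q$ and $\delta>0$. For any $N$ rows and any $b$, the predictions $b^Tf_j$ can be computed in $O(Np^{\lceil q/2\rceil+\delta}+p^C)$ operations, where $C$ depends only on $q$ and $\delta$. The same bound holds for computing $\sum_jc_jf_j$ from given scalars $c_j$.*

*Proof.* Let $v(x)$ list the $D=O(p^{\lceil q/2\rceil})$ monomials of degree at most $\lceil q/2\rceil$, and let $V$ have rows $v(x_j)^T$. Each entry of $f$ is a product of two entries of $v$. Hence $b^Tf(x)=v(x)^TBv(x)$ for a matrix $B$ filled with the entries of $b$ and zeros.

The predictions are the inner products of corresponding rows of $VB$ and $V$. The entries of $\sum_jc_jf_j$ occur in $V^T\mathrm{diag}(c)V$. Split $V$ into blocks of $D^\kappa$ rows, pad the last block with zeros, and apply rectangular multiplication with $\delta/\lceil q/2\rceil$ in place of $\delta$. ∎

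**Lemma 2** *Let $1\le k\le n$ and draw the pilot as in Algorithm 1. Consider all sets $\{j:f_j^TAf_j>\tau\}$ with $A\in\mathbb R^{d\times d}$ and $\tau\in\mathbb R$. Let $N_0$ be the largest size of such a set that contains fewer than $k$ pilot rows. Then $\mathrm EN_0\le2\sqrt{nK}$.*

*Proof.* The claim is trivial if $K\ge n$, so assume $K<n$. The sets are cut out by halfspaces in $\mathbb R^{d^2}$. By Sauer's lemma there are at most $(n+1)^{d^2+1}$ of them.

A set of size greater than $\sqrt{nK}$ contains on average more than $K\ge2k$ pilot rows. By the binomial Chernoff bound, it contains fewer than $k$ with probability at most $e^{-K/8}\le(n+1)^{-d^2-3}$. Therefore $\Pr(N_0>\sqrt{nK})\le(n+1)^{-2}$. Since $N_0\le n$, the claim follows. ∎

The next lemma analyzes a block exchange similar to the IBOSS+ step of Yang et al. (2026).

**Lemma 3** *Let $\eta\le1/3$ and $d/\eta\le k\le|P|\le n$, and let $M(P)$ be nonsingular. In $O(|P|d^3\eta^{-2}\log^2n)$ operations one can find $S\subseteq P$ of size $k$ with $M(S)$ nonsingular and $\Lambda(S,P)\le(1+3\eta)d$.*

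*Proof.* Choose $d$ rows of $P$ successively, each time maximizing the length of the component of $f_j$ orthogonal to those already chosen. Let $r_1,\ldots,r_d$ be these lengths. In the resulting Gram–Schmidt basis, the $l$th coordinate of every $f_j$, $j\in P$, is at most $r_l$ in absolute value. Hadamard's inequality gives $\det M(S')\le k^d\prod_l r_l^2$ for every $k$-subset $S'$ of $P$. Start with any $k$-subset $S$ that contains the chosen rows, so that $\det M(S)\ge\prod_l r_l^2$.

Put $s_0=\lfloor\eta k/d\rfloor\ge1$ and $\theta=s_0d/k\in[\eta/2,\eta]$. Suppose $\Lambda(S,P)>(1+3\eta)d$. List the leverages in $S$ in increasing order and those in $P\setminus S$ in decreasing order, and pair them in these orders. The differences, outside minus inside, are nonincreasing. The leverages in $S$ sum to $d$, so the positive differences sum to $\Lambda(S,P)-d$. Let $h\le k$ be their number, and exchange the first $\min(s_0,h)$ pairs.

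Let $a$ and $c$ be the total leverages of the removed and added rows. Then

$$a\le\theta,\qquad c-a\ge\frac{s_0}{k}\{\Lambda(S,P)-d\}>3\eta\theta .$$

Change coordinates so that $M(S)$ is the identity. Let $A$ and $B$ be the information matrices of the removed and added rows, with traces $a<1$ and $c$. The exchange multiplies the determinant by

$$\det(I-A+B)\ge\det(I-A)\,[1+\mathrm{tr}\{(I-A)^{-1}B\}]\ge(1-a)(1+c).$$

The last expression is at least

$$1-a^2+3\eta\theta(1-a)\ge1+\eta\theta\ge1+\eta^2/2 .$$

The determinant can grow by a total factor of at most $k^d$, so there are at most $4d\eta^{-2}\log k$ exchanges. Each costs $O(|P|d^2+|P|\log n)$ operations, as does the initial choice. ∎

**Lemma 4** *Condition on everything before the screen in round $t$. Let $j\notin P_t$, and let $\ell_j$ be its leverage with respect to $S_t$.*

*(i) $\ell_j\Pr(j\notin P_{t+1})\le(1+3\eta)\tau_t$.*

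*(ii) If $\ell_j\le\tau_t$, the expected number of predictions for row $j$ in this round is at most $3r$, and $\Pr(j\in P_{t+1})\le1/n$.*

*Proof.* At stage $a$ the mean square has the distribution of $\ell_j\chi^2_{ar}/(ar)$.

(i) We may assume $\ell_j>(1+3\eta)\tau_t$. Then $y=(1+\eta)\tau_t/\ell_j\le1-\eta$. Hence $ye^{1-y}$ is at most $ey$ and also at most $e^{-\eta^2/2}$. By (A.1) and $r\ge8/\eta^2$, the probability of deactivation is at most

$$\sum_{a\ge1}ey\,\exp\{-(\eta^2/2)(ar/2-1)\}\le y\,e^{1+\eta^2/2}\sum_{a\ge1}e^{-2a}\le y .$$

Multiplying by $\ell_j$ proves (i).

(ii) Since $(1+\eta)e^{-\eta}\le e^{-\eta^2/4}$, the row survives stage $a$ with probability at most $e^{-ar\eta^2/8}\le e^{-a}$. At the last stage this is at most $1/n$. The expected number of predictions is at most $\sum_{a\ge1}ar\,e^{-(a-1)}\le3r$. ∎

**Proof of Theorem 1**

*Efficiency.* Almost surely, Step 1 adds every row whose $f_j$ lies outside the span of the starting pool. Hence $M(P_1)$ is nonsingular.

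Fix an optimal subdata $S^*$, and write $\Phi^*=\Phi(M(S^*))$ and $M_t=M(S_t)$. Define the gap $G_t=\log\{\Phi^*/\Phi(M_t)\}\ge0$. For $t<T$, let

$$W_t=S^*\cap(P_{t+1}\setminus P_t),\qquad X_t=d^{-1}\,\mathrm{tr}\{M_t^{-1}M(S^*\setminus W_t)\}.$$

The pools increase, so the $W_t$ are disjoint and $\sum_t|W_t|\le k$.

By Lemma 4(i), conditionally on the past, the expectation of $dX_t$ is at most

$$\sum_{j\in S^*\cap P_t}\ell_j+|S^*\setminus P_t|(1+3\eta)\tau_t\le(1+3\eta)\Lambda(S_t,P_t).$$

This inequality holds because each of the $k$ largest leverages in $P_t$ is at least $\tau_t$. Consequently

$$\mathrm EX_t\le(1+3\eta)^2\le1+7\eta. \tag{A.2}$$

Let $M'=M(S_t\cup W_t)=M_t+M(W_t)$ and $\Delta_t=\log\{\Phi(M')/\Phi(M_t)\}\ge0$. Apply (2.3) to $S_{t+1}$ and $P_{t+1}$, with weight $k/(k+|W_t|)$ on each row of $S_t\cup W_t$. This gives

$$G_{t+1}\le G_t-\Delta_t+|W_t|/k+3\eta. \tag{A.3}$$

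By the arithmetic–geometric mean inequality,

$$\mathrm{tr}\{M'^{-1}M(W_t)\}=d-\mathrm{tr}(M'^{-1}M_t)\le d(1-e^{-\Delta_t})\le d\min(1,\Delta_t).$$

Since $M'\succeq M_t$, it follows that $\mathrm{tr}\{M'^{-1}M(S^*)\}/d\le X_t+\min(1,\Delta_t)$. The same mean inequality and $\log x\le x-1$ now give

$$G_t-\Delta_t=\log\{\Phi^*/\Phi(M')\}\le X_t-1+\min(1,\Delta_t). \tag{A.4}$$

We use (A.4) in two ways. Bounding the minimum by 1 and applying (A.2) and (A.3) gives $\mathrm EG_{t+1}\le2+10\eta\le3$ for $1\le t<T$, however large $G_1$ may be. Bounding the minimum by $\Delta_t$ gives $G_t-\Delta_t\le(G_t+X_t-1)/2$, and hence

$$\mathrm EG_{t+1}\le\tfrac12\mathrm EG_t+\mathrm E|W_t|/k+\tfrac{13}2\eta .$$

Sum this over $t=2,\ldots,T-1$, and use $G_T\ge0$, $\mathrm EG_2\le3$ and $\sum_t|W_t|\le k$. We obtain

$$\tfrac12\sum_{t=2}^{T-1}\mathrm EG_t\le4+\tfrac{13}2\eta(T-2).$$

As $T-2\ge1/\eta$, this yields $\mathrm E\min_tG_t\le21\eta\le\varepsilon$. Finally, $\mathrm{Eff}(\hat S)=\exp(-\min_tG_t)\ge1-\min_tG_t$.

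*Cost.* The set $\{j:(b^Tf_j)^2>0\}$ in Step 1 contains no pilot row. In each round, the set $\{j:\ell_j>\tau_t\}$ contains fewer than $k$ rows of $P_t$, and so fewer than $k$ pilot rows. Each of these sets therefore has at most $N_0$ rows.

By Lemmas 2 and 4(ii), $\mathrm E|P_T|=O(T\sqrt{nK})$. By the same lemmas, the expected total number of predictions is

$$O\big(Trn+Tr\sqrt{nK}\log^2n\big),\qquad Tr=O(\varepsilon^{-3}).$$

The predictions fall into $O(Tr\log^2n)$ batches, one for each coefficient vector. Each vector (2.4) costs $O(kd)$ operations once $M_t^{-1}$ is known.

By Lemmas 1 and 3, the expected total cost is $O(\varepsilon^{-3}np^{\lceil q/2\rceil+\delta}+\sqrt{nK}\,Q)$, where $Q$ is a fixed power of $p\varepsilon^{-1}\log n$. Since $\sqrt{nK}\,Q\le n+KQ^2$, this proves (2.5) and its version for order $q$. A prediction computed directly costs $O(d)$ operations, which gives the last assertion. ∎

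**Proof of Theorem 2**

Run Step 1 of Algorithm 1 with $k=\lceil n^{1/3}\rceil$. Let $\ell_j$ be the leverages with respect to the whole pool $P_1$. The full-data leverages $h_j=f_j^TM^{-1}f_j$ satisfy $h_j\le\min(1,\ell_j)$.

The $\ell_j$ sum to $d$ over $P_1$, so fewer than $k$ pilot rows have $\ell_j>d/k$. By Lemma 2,

$$\mathrm E\sum_j\min(1,\ell_j)\le\mathrm EN_0+nd/k=O(n^{2/3}d\log n).$$

The same order bound holds for $\mathrm E|P_1|$.

Draw 72 vectors (2.4) with $S=P_1$. Let $\hat\ell_j$ be the mean squared prediction for row $j$, and put $v_j=\min(1,3n^{1/12}\hat\ell_j)$. By (A.1), $v_j\ge h_j$ for all $j$ with probability at least $1-n^{-2}$. Given $P_1$, Jensen's inequality gives $\mathrm Ev_j\le3n^{1/12}\min(1,\ell_j)$.

Keep row $j$ independently with probability $\pi_j=\min(1,C_1\gamma^{-2}v_j\log n)$, and set $\tilde M=\sum_{\text{kept}}f_jf_j^T/\pi_j$. We use the matrix Chernoff bound for row sampling (Tropp, 2012; Cohen et al., 2015). It states that if $v_j\ge h_j$ for all $j$ and $C_1$ is a sufficiently large absolute constant, then $(1-\gamma)M\preceq\tilde M\preceq(1+\gamma)M$ with probability at least $1-1/n$. If $\tilde M$ is singular, stop with an arbitrary output. The expected number of kept rows is $O(n^{11/12}d\log^2n)$.

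Let $\beta^{(0)}$ be the least-squares fit to the kept rows with weights $1/\pi_j$, and let $\hat e_j=y_j-\hat\beta^Tf_j$. An orthogonal projection does not increase length, so

$$\|\beta^{(0)}-\hat\beta\|^2_{\tilde M}\le\sum_{\text{kept}}\hat e_j^2/\pi_j .$$

The right side has expectation $\mathrm{RSS}$, and is at most $n\,\mathrm{RSS}$ with probability at least $1-1/n$. Thus, with probability at least $1-3/n$, the first part of (3.1) holds and $\|\beta^{(0)}-\hat\beta\|_M^2\le2n\,\mathrm{RSS}$.

Now iterate

$$\beta^{(s+1)}=\beta^{(s)}+\tilde M^{-1}\sum_{j=1}^nf_j\,(y_j-f_j^T\beta^{(s)}).$$

Each step multiplies the error by $I-\tilde M^{-1}M$. The norm of this matrix with respect to $\|\cdot\|_M$ is at most $\gamma/(1-\gamma)\le n^{-1/12}/3$. Hence $\tilde\beta=\beta^{(24)}$ satisfies (3.1).

Lemma 1 is used a bounded number of times. The remaining work has expectation $O(np+n^{11/12}Q)$, where $Q$ is a fixed power of $p\log n$. Since $n^{11/12}Q\le n+Q^{12}$, the cost bound follows.

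Finally, $\mathrm{RSS}_I-\mathrm{RSS}$ is the minimum of $\|\beta-\hat\beta\|_M^2$ over $\beta$ supported on $I$. The triangle inequality and (3.1) give (3.2). ∎

### A.2 The lower bounds

Write a row as $x=(u,z)$ with $u\in\mathbb R^{p-1}$. Let $g(u)$ be a polynomial of degree exactly $q$. The *base data* are $x_i=(u_i^0,g(u_i^0))$, where the $u_i^0$ are independent standard normal vectors. Let $\mathcal D(i,l)$ be the base data with the last entry of row $i$ increased by $1/l$.

Fix the base data and the random numbers of the algorithm. Call row $i$ *sensitive* if the output on $\mathcal D(i,l)$ differs from the output on the base data for infinitely many positive integers $l$. Let $J$ be the set of sensitive rows.

**Lemma 5** *The worst-case efficiency is at most $(k+\mathrm E|J|)/n$.*

*Proof.* A polynomial that vanishes on the surface $z=g(u)$ is divisible by $z-g(u)$. If its degree is at most $q$, it is a scalar multiple of $z-g(u)$. So the vectors $f(x)$, for $x$ on the surface, span a hyperplane in $\mathbb R^d$.

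Any $d-1$ base rows span this hyperplane almost surely. Indeed, a polynomial that does not vanish identically on the surface is almost surely nonzero at a new base row. The displaced row lies outside the hyperplane. Hence $\mathcal D(i,l)$ almost surely has a nonsingular information matrix, and every subdata that omits row $i$ has efficiency zero.

Choose $i$ uniformly at random. For every $l$, the worst-case efficiency is at most the probability that the output on $\mathcal D(i,l)$ contains $i$. By Fatou's lemma, the upper limit of this probability as $l\to\infty$ is at most the probability that $i$ is sensitive or belongs to the base output. ∎

**Proof of Theorem 3**

Choose the $d_0$ coefficients of $g$ to be algebraically independent over $\mathbb Q$. Let $\mathbb F\subset\mathbb R$ be a field generated by fewer than $d_0$ numbers, and let $N(u,z)$ be a nonzero polynomial over $\mathbb F$. We claim that $N(u,g(u))$ is not identically zero.

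Suppose it is. For a dense set of rational $u$, the polynomial $N(u,\cdot)$ is nonzero and has the root $g(u)$. At these points $g(u)$ is algebraic over $\mathbb F$. By interpolation, the coefficients of $g$ are rational linear combinations of finitely many such values, so they too are algebraic over $\mathbb F$. This is impossible, because $\mathbb F$ has transcendence degree less than $d_0$.

Now fix $i$, the random numbers, and all base rows other than row $i$. As long as row $i$ is unread, the run depends on $x_i$ only through the signs learned from its list. The finite sequences of operations that can be applied to the unread row thus form a countable family that does not depend on $x_i$.

Consider a member of this family with fewer than $d_0$ arithmetic operations. Each list entry is a ratio of polynomials over the field generated by the constants used. In an actual run the denominator is nonzero at $x_i$. By the claim, the numerator is either the zero polynomial or almost surely nonzero at $x_i$. This holds simultaneously for all such members of the family.

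The base run is almost surely finite. By continuity, an unread row that receives fewer than $d_0$ arithmetic operations therefore produces the same signs after any sufficiently small displacement. Such a row is not sensitive. Almost surely, then, each sensitive row costs at least $\min(d,d_0)=d_0$ in the base run. Thus $\mathrm E|J|\le\rho n/d_0$, and Lemma 5 completes the proof. ∎

The next lemma is the standard truncation argument of Strassen (1973).

**Lemma 6** *Suppose a function of $\xi$ is computed using constants, arbitrary linear combinations, and $L'$ multiplications or divisions, all defined at $\xi=0$. Then the cubic part of its Taylor expansion at $0$ is a sum of at most $L'$ products of three linear forms.*

*Proof.* Let subscripts denote homogeneous parts. If $c=ab$, then

$$c_2=a_0b_2+a_2b_0+a_1b_1,\qquad c_3=a_0b_3+a_3b_0+a_1b_2+a_2b_1 .$$

For a division $a=c/b$ we have $b_0\ne0$, and the same equations can be solved for $a_2$ and $a_3$. Let $Q_l$ be the product $a_1b_1$ belonging to the $l$th multiplication or division. By induction, every quadratic part lies in the span of $Q_1,\ldots,Q_{L'}$. A second induction shows that every cubic part has the form $\sum_lQ_l\lambda_l$ with linear forms $\lambda_l$. ∎

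We also need a case of the asymptotic sum inequality (Schönhage, 1981; see Bürgisser, Clausen, & Shokrollahi, 1997, Chapters 15 and 20). The rank of a trilinear form is the least number of terms in a representation as a sum of products of three linear forms, one in each group of variables.

**Asymptotic sum inequality.** *Let $A_j,B_j,C_j$, $j=1,\ldots,h$, be $m\times m$ matrices of distinct variables, with $m\ge2$. If $\sum_j\mathrm{tr}(A_jB_jC_j)$ is a limit of trilinear forms of rank at most $R$, then $hm^\omega\le R$.*

**Proof of Theorem 4**

For (i), take $g(u)=\sum_{l=1}^{p-1}u_l^q$. For (ii), arrange the first $3m^2\le p-2$ coordinates of $u$ in three $m\times m$ matrices $A,B,C$, and take

$$g(u)=\mathrm{tr}(ABC)+u_{p-1}^q .$$

Let $L$ be the number of steps in the base run, so that $\mathrm EL\le\rho n$. We show that, almost surely, $(p-1)|J|\le2L$ in case (i) and $m^\omega|J|\le18L$ in case (ii). Lemma 5 then gives the theorem. We may assume that $J$ is nonempty.

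*One function detects all sensitive rows.* Fix the random numbers. The constants in all possible runs generate a countable field $\mathbb F$. Almost surely, the entries of $u^0=(u_1^0,\ldots,u_n^0)$ are algebraically independent over $\mathbb F$.

From now on, $u=(u_1,\ldots,u_n)$ collects the first $p-1$ entries of all rows. Use the coordinates $v_i=z_i-g(u_i)$ in place of $z_i$. The base data are then $(u,v)=(u^0,0)$. Every value in the base run is a rational function of $(u,v)$ over $\mathbb F$, defined at this point.

For each $j\in J$, some tested value vanishes at $(u^0,0)$ but does not vanish identically along the $v_j$ axis. Otherwise a small displacement of row $j$ would change no sign. Take a linear combination $H$ of these values, with rational coefficients, that does not vanish identically along any axis $v_j$, $j\in J$. Such a combination exists because each axis excludes only a proper subspace of coefficient vectors.

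Expand $H=\sum_\alpha H_\alpha(u)v^\alpha$ near $(u^0,0)$. Each $H_\alpha$ is rational over $\mathbb F$, so $H_\alpha(u^0)=0$ implies that $H_\alpha$ is identically zero. Hold the rows outside $J$ at their base values. Then

$$H(u,v)=\sum_{\alpha\in\mathcal A}H_\alpha(u)\,v^\alpha,\qquad H_\alpha(u^0)\ne0\ \text{ for all }\alpha\in\mathcal A, \tag{A.5}$$

where the multi-indices are supported on $J$. The set $\mathcal A$ does not contain $0$. For each $j\in J$, it contains a positive multiple of the $j$th unit vector.

*Sensitive rows must be read.* Let $j\in J$, and consider a coordinate of $u_j$ that occurs in $g$. The corresponding partial derivative of $g$ is nonzero at $u_j^0$. So for every small $s$, we can change this coordinate alone to get a nearby $u_j'$ with $g(u_j')=g(u_j^0)+s$.

Keep all other rows at their base values. By (A.5), $H$ vanishes when row $j$ equals $(u_j',g(u_j^0)+s)$. Suppose that $H$, as a function of the original data entries, did not depend on this coordinate. It would then also vanish when row $j$ equals $(u_j^0,g(u_j^0)+s)$, for all small $s$. This contradicts the choice of $H$.

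Each such coordinate is therefore an operand in the base run. A step has at most two operands, which proves (i). In case (ii) it gives

$$3m^2|J|\le2L. \tag{A.6}$$

*Balancing the orders of vanishing.* Choose $w\in[0,1]^J$ to minimize $\sum_jw_j$ subject to $w\cdot\alpha\ge1$ for all $\alpha\in\mathcal A$. The feasible set is compact and contains $(1,\ldots,1)$. Since $\mathcal A$ meets every axis, all $w_j$ are positive. Hence only finitely many $\alpha$ satisfy $w\cdot\alpha\le2$.

For each $j\in J$, there is an $\alpha\in\mathcal A$ with $w\cdot\alpha=1$ and $\alpha_j>0$, since otherwise $w_j$ could be decreased slightly. Thus the polynomial

$$H^*(v)=\sum_{\alpha\in\mathcal A,\ w\cdot\alpha=1}H_\alpha(u^0)\,v^\alpha$$

involves every $v_j$, $j\in J$. Choose $v^0$ such that all the numbers $c_j=\partial H^*(v^0)/\partial v_j$ are nonzero. Define $v(s)$ by $v_j(s)=s^{w_j}v_j^0$. The series (A.5) and its derivatives converge absolutely near $(u^0,0)$. Therefore, as $s\downarrow0$,

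$$\frac{\partial H}{\partial v_j}(u^0,v(s))=s^{1-w_j}\{c_j+o(1)\},\qquad\partial_u^3H(u^0,v(s))=O(s), \tag{A.7}$$

where $\partial_u^3$ denotes any third partial derivative in $u$ with $v$ held fixed.

*Extracting the matrix products.* For $j\in J$, let $\xi_j=(A_j,B_j,C_j)$ be a perturbation of the $3m^2$ matrix coordinates of $u_j$, and put $\psi(\xi_j)=\mathrm{tr}(A_jB_jC_j)$. Apply the arithmetic steps of the base run to the rows

$$u_j=u_j^0+\xi_j,\qquad z_j=v_j(s)+g(u_j^0+\xi_j)-\psi(\xi_j),\qquad j\in J,$$

with the other rows at their base values.

Each $z_j$ has degree at most two in $\xi_j$. By diagonalizing its quadratic part, it can be computed with at most $3m^2$ multiplications, apart from linear combinations. For small $s$, all divisions remain defined at $\xi=0$. By (A.6), we have thus computed

$$\Psi_s(\xi)=H\big(u^0+\xi,\ (v_j(s)-\psi(\xi_j))_{j\in J}\big)$$

with at most $L+3m^2|J|\le3L$ multiplications and divisions.

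Since $\psi$ is homogeneous of degree three, (A.7) shows that the cubic part of $\Psi_s$ is

$$-\sum_{j\in J}s^{1-w_j}\{c_j+o(1)\}\,\psi(\xi_j)+R_s(\xi),$$

where $R_s$ is a cubic form with coefficients $O(s)$. By Lemma 6, this cubic part is a sum of at most $3L$ products of three linear forms.

Replace each $\xi_j$ by $s^{(w_j-1)/3}\xi_j$, which preserves this property. A coefficient of $R_s$ involving rows $i,j,l$ becomes $O(s^{(w_i+w_j+w_l)/3})$ and tends to zero. The cubic forms therefore converge to

$$-\sum_{j\in J}c_j\,\mathrm{tr}(A_jB_jC_j).$$

Keep only the terms of degree one in each of the three groups $(A_j)_j$, $(B_j)_j$ and $(C_j)_j$. This leaves the limit unchanged, and turns each product of three linear forms into at most six terms of rank one. After rescaling each $A_j$ by $-1/c_j$, the form $\sum_{j\in J}\mathrm{tr}(A_jB_jC_j)$ is a limit of trilinear forms of rank at most $18L$. The asymptotic sum inequality gives $m^\omega|J|\le18L$, as required. ∎
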